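# Choosing the Synchronization Threshold for Decentralized Opacity: A Trichotomy of Observation Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized protocol of Sun, Hadjicostis, and Li, observation sites record events and all report to a coordinator once some record reaches a threshold length. We ask which thresholds make a given system opaque. We fix an observation architecture with at least two observable events and treat both initial-state and current-state-at-synchronization opacity. Two events are independent if no site observes both. Deciding whether some threshold common to all sites yields opacity is PSPACE-complete if one site observes all observable events, or if no site observes two events. It is NEXPTIME-complete for every other architecture in which independence is transitive, and undecidable for all remaining architectures. In the transitive case, the opaque common thresholds form an ultimately periodic set. Otherwise, every coNP set of integers greater than one occurs; for example, some system with two sites and three events is opaque exactly when the threshold is prime. If each site has its own threshold, selection is still decidable exactly in the transitive case.

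## I. Introduction

Networked systems often collect their observations locally and transmit them in batches. For a discrete event system (DES), batching affects privacy as well as communication cost, because it hides the relative order of events recorded at different places. It is therefore natural to choose the batch size so that the system is opaque, meaning that an eavesdropper can never be certain of a secret.

State estimation from such partially ordered records is studied in [2], [3]. Sun, Hadjicostis, and Li [1] consider the decentralized observation-based (DO-based) protocol in which a synchronization occurs as soon as some site $i$ has recorded $\kappa_i$ events. They verify two opacity notions for *given* thresholds. We ask how opacity depends on the thresholds, and whether suitable ones can be found. To our knowledge, this question has not been considered. Related design problems have been studied in other models: sensor activation under delayed observations [4], the choice of timing parameters [5], and control of timed automata under buffered observations [6].

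The closest mathematical results concern regular trace languages. These are closed under Boolean operations exactly when independence is transitive [7], [8], and the same condition characterizes decidability of their equivalence [9]. The negative direction goes back to Ibarra [10]; see [11] for infinite traces. We use two ideas from this theory: factorization into commuting factors, and encoding a counter in the occurrences of an independent event.

These results do not settle our question. At each fixed threshold, opacity is decidable for every architecture. Moreover, the system cannot see the synchronizations. A behavior designed for one threshold is cut differently at another, where it may reveal the secret unintentionally. Our main tool is a regular family of *gauge strings*, each of which ends at a synchronization for just one threshold, apart from a fixed number of small ones.

For a threshold common to all sites, the results are as follows. The *leak set* is the set of thresholds at which opacity fails, and $r$ is the least number of observable events that no single site observes together.

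| Architecture | Leak sets | Existence of an opaque threshold |
|---|---|---|
| One site observes all observable events | Exactly the ultimately periodic sets closed under divisors | PSPACE-complete |
| No site observes two events | Exactly $\emptyset$ and the ultimately periodic sets containing 1 | PSPACE-complete |
| Any other transitive one | Ultimately periodic; every such set containing $1,\dots,r-1$ occurs | NEXPTIME-complete |
| Non-transitive | First-order spectra; every NP set containing 1 occurs | Undecidable ($\Sigma^0_1$-complete) |

Section II fixes the model. The contributions are then developed as follows.

- Section III treats transitive architectures. It computes all opaque threshold vectors, introduces gauge strings, and proves the first three rows.
- Section IV proves the last row. It shows that leak sets capture first-order spectra up to a polynomial change of scale, and it extends undecidability to threshold vectors.

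Section V concludes the paper.

## II. Preliminaries

### A. System Model and DO-Based Protocol

An *architecture* is a tuple $(E_1,\dots,E_m)$, where $E_i$ is the finite set of events observed by site $i$. Put $\Sigma=\bigcup_iE_i$. Throughout, the architecture is fixed and $|\Sigma|\ge2$. Constants in $O(\cdot)$ may depend on it.

A system is a nondeterministic finite automaton (NFA) $G=(X,E,\delta,X_0)$ with $\Sigma\subseteq E$ and $n=|X|$, together with a set $X_S$ of secret states. As in [1], states without outgoing transitions are allowed. We write $L(G,X')$ for the language generated from $X'$, and $P_i$ and $P_\Sigma$ for the natural projections onto $E_i$ and $\Sigma$.

For $w\in\Sigma^*$, let $|w|_\sigma$ count the occurrences of $\sigma$, let $\Psi(w)=(|w|_\sigma)_{\sigma\in\Sigma}$ be the Parikh vector, and put $\|w\|_i=|P_i(w)|$. The prefix closure $\overline K$ of a language always includes $\epsilon$.

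Let $\kappa$ be a vector of $m$ positive integers. A string $w=w'\sigma$ with $\sigma\in\Sigma$ is a *$\kappa$-block* if $\|w'\|_i<\kappa_i$ for all $i$ and $\|w\|_i=\kappa_i$ for some $i$. Every string over $\Sigma$ factors uniquely as $w_1\cdots w_jv$, where the $w_l$ are blocks and no prefix of $v$ is a block. It is *complete* if $v=\epsilon$.

The *DO-projection* $P_\kappa$ of this string is the sequence of tuples $(P_1(w_l),\dots,P_m(w_l))$, $l=1,\dots,j$. For $s\in E^*$, put $P_\kappa(s)=P_\kappa(P_\Sigma(s))$. This is the protocol of [1]. A *common threshold* $k$ stands for the vector $(k,\dots,k)$.

Define
$$R(w)=\{(x,x')\mid \exists s\in E^*:\ P_\Sigma(s)=w,\ x'\in\delta(x,s)\}.$$
Relations are composed from left to right, so $R(uv)=R(u)R(v)$. The *current-state estimate* for an observation $\iota$ is the union of the images $X_0R(w)$ over all complete $w$ with $P_\kappa(w)=\iota$.

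**Definition 1** ([1])**.** At $\kappa$, the system is

- *initial-state opaque* (DO-ISO), for $X_S\subseteq X_0$, if $P_\kappa(L(G,X_S))\subseteq P_\kappa(L(G,X_0\setminus X_S))$;
- *current-state-at-synchronization opaque* (DO-CSSO) if no nonempty current-state estimate is contained in $X_S$.

Every result below holds for each of the two notions. A system *leaks* at $\kappa$ if it is not opaque there. Its *leak set* is $\Lambda(G)=\{k\ge1\mid G\text{ leaks at }k\}$. *Threshold selection* asks whether a given system is opaque at some common threshold. *Vector selection* asks whether it is opaque at some $\kappa$.

### B. Architectures and Block Relations

Two events of $\Sigma$ are *independent* if no site observes both, and *dependent* otherwise. Write $u\equiv v$ if $P_i(u)=P_i(v)$ for all $i$. By the projection lemma for traces [12], this holds exactly when $u$ can be turned into $v$ by swapping adjacent independent events.

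**Definition 2.** An architecture is *dominated* if some $E_i$ equals $\Sigma$, and *unary* if every $|E_i|\le1$. It is *transitive* if "equal or independent" is an equivalence relation on $\Sigma$.

Dominated and unary architectures are transitive.

**Example 1.** The architecture $(\{a,c\},\{b,c\})$ is transitive, but neither dominated nor unary. The architecture $(\{a,c\},\{b\})$ is non-transitive. So is the running example of [1], where $\gamma_3$ is independent of the two dependent events $\alpha_{12}$ and $\gamma_2$. ∎

The following is a variant of [1, Lemma 1].

**Lemma 1.** The $\kappa$-blocks equivalent to a $\kappa$-block $w'\sigma$ are exactly the strings $u\sigma$ with $u\equiv w'$.

*Proof.* A site that is full after $w'\sigma$ is full after every equivalent block. It therefore observes the last event of both, and these events agree. Cancelling $\sigma$ gives $u\equiv w'$. Conversely, whether $u\sigma$ is a block depends only on $\Psi(u)$ and $\sigma$. ∎

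Put $R[w]=\bigcup_{u\equiv w}R(u)$ and
$$\mathcal M(\kappa)=\{R[w']R(\sigma)\mid w'\sigma\text{ is a }\kappa\text{-block}\}.$$
These relations correspond to the sets $M(\tau)$ of [1]. A relation $Q$ is *revealing* if $\emptyset\ne X_0\cap\operatorname{dom}Q\subseteq X_S$ in the case of DO-ISO, or if $\emptyset\ne X_0Q\subseteq X_S$ in the case of DO-CSSO.

**Lemma 2.** The following hold.

1. $G$ leaks at $\kappa$ if and only if some product of members of $\mathcal M(\kappa)$ is revealing, where the empty product is $R(\epsilon)$.
2. If $G$ leaks at some $\kappa$, then $1\in\Lambda(G)$.
3. In a dominated architecture, $k\in\Lambda(G)$ if and only if $R(w)$ is revealing for some $w$ whose length is divisible by $k$.

*Proof.* By Lemma 1, the product for a sequence of blocks is the union of $R(w)$ over all complete strings $w$ with the same DO-projection. This gives 1). If a union of relations is revealing, so is one of its members. Since $\mathcal M(1)=\{R(\sigma)\mid\sigma\in\Sigma\}$, this gives 2). In a dominated architecture, the $k$-blocks are the strings of length $k$ and $\equiv$ is equality, which gives 3). ∎

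### C. Systems Built From Two Languages

All our constructions have one form. Given nonempty prefix-closed regular languages $L_s,L_{ns}\subseteq\Sigma^*$, take the disjoint union of two NFAs generating them. The secret consists of the initial states of the first NFA for DO-ISO, and of all its states for DO-CSSO.

A complete string is *matched* if $L_{ns}$ contains a complete string with the same DO-projection. Under either notion, the system leaks exactly when some complete string of $L_s$ is unmatched.

For a prefix-free regular language $K\subseteq\Sigma^+$ and a regular language $D$, let $G(K,D)$ be the system with
$$L_s=\overline K,\qquad L_{ns}=(\overline K\setminus K)\cup\overline D.$$
In this system, only strings of $K$ can be unmatched.

## III. Opaque Thresholds Under Transitive Architectures

### A. Arithmetic Description of the Opaque Thresholds

A *linear set* consists of a base vector plus all nonnegative integer combinations of finitely many period vectors. We use the following theorem [13], [14, Theorem 4.1]. Over a fixed alphabet of $d$ letters, the Parikh image of an $N$-state NFA is a union of $N^{O(1)}$ linear sets, each with at most $d$ periods and with entries bounded by $N^{O(1)}$. This union is computable in polynomial time.

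For $B\ge2$, call a subset of $\mathbb N^d$ *$B$-definable* if it is a Boolean combination of constraints $\alpha\cdot y\le\beta$ and $\alpha\cdot y\equiv\beta\pmod\mu$, with all constants integers of absolute value at most $B$. For fixed $d$, there are only $B^{O(1)}$ such constraints.

**Lemma 3.** In fixed dimensions, the following hold.

1. Let $\varphi(v,y)$ be a fixed Boolean combination of linear inequalities. For an $N$-state NFA $\mathcal A$, the set $\{y\mid\exists v\in\Psi(L(\mathcal A)):\varphi(v,y)\}$ is $N^{O(1)}$-definable. A formula for it is computable in polynomial time.
2. There is $C=B^{O(1)}$ such that every $B$-definable $Y\subseteq\mathbb N^d$ is a union of linear sets of the following form. The base has entries at most $(d+1)C\cdot B!$, and there are at most $d$ periods, each equal to $B!\rho$ for some $\rho\in\{0,\dots,C\}^d$. These sets can be listed in time $2^{B^{O(1)}}$ from a formula of at most that size.

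*Proof.* 1) By the cited theorem, the set is a union of $N^{O(1)}$ sets, each defined by a conjunction of $O(1)$ constraints with $O(1)$ existential variables and constants $N^{O(1)}$. One step of Cooper's quantifier elimination [15] turns such a conjunction, with congruences allowed, into a disjunction of $N^{O(1)}$ conjunctions of the same kind with one variable fewer. Indeed, it takes least common multiples of only $O(1)$ numbers. Apply this step to each disjunct separately, $O(1)$ times.

2) Fix the truth values of all inequality constraints. The corresponding points are the integer points of a polyhedron $\Pi\subseteq\mathbb R_{\ge0}^d$ defined with constants of absolute value at most $B+1$. Among these points, membership in $Y$ depends only on residues modulo $B!$.

By Cramer's rule, the vertices of $\Pi$ and suitable integer generators of its extreme rays have entries at most $C=B^{O(1)}$. By Carathéodory's theorem, each $y\in Y\cap\Pi$ equals $y_0+\sum_{j\le d}\lambda_j\rho_j$, where $y_0$ is a convex combination of vertices, $\lambda_j\ge0$, and the $\rho_j$ are such generators or zero.

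Reducing each $\lambda_j$ modulo $B!$ gives an integer point of $Y\cap\Pi$ within the stated bound. The linear set with this base and periods $B!\rho_j$ contains $y$ and lies in $Y\cap\Pi$. To list these sets, enumerate $\Pi$, the base, and the $\rho_j$. ∎

In particular, a $B$-definable set is the Parikh image of an NFA with $2^{B^{O(1)}}$ states. If nonempty, it contains a point with entries at most $2^{B^{O(1)}}$.

**Theorem 1.** In a transitive architecture, the set of vectors $\kappa$ at which $G$ is opaque is effectively $2^{n^{O(1)}}$-definable. Consequently, $\Lambda(G)$ is ultimately periodic, and threshold selection and vector selection belong to NEXPTIME.

*Proof.* Factor $w$ as $f_1\cdots f_t$, where each $f_j$ is a maximal factor over one class of the relation "equal or independent." Swaps act only inside these factors and permute each of them arbitrarily. Hence
$$R[w]=R[f_1]\cdots R[f_t],$$
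and $R[f_j]$ depends only on $\Psi(f_j)$.

Fix a class $F$. For $f\in F^+$, we have $(x,x')\in R[f]$ exactly when $\Psi(f)$ is in the Parikh image of the $n$-state NFA with transitions $R(\sigma)$, $\sigma\in F$, initial state $x$, and final state $x'$. Thus, for each relation $Q$, the set
$$\{\Psi(f)\mid f\in F^+,\ R[f]=Q\}$$
is $n^{O(1)}$-definable. By Lemma 3, it is the Parikh image of an NFA with $2^{n^{O(1)}}$ states.

Run these NFAs one after another, remembering the product of their relations and requiring consecutive classes to differ. There are $2^{n^2}$ relations. For each $Q$, we therefore obtain an NFA with $2^{n^{O(1)}}$ states whose Parikh image is $\{\Psi(w)\mid R[w]=Q\}$.

For each $\sigma$, the condition that $w\sigma$ is a $\kappa$-block is a fixed formula in $\Psi(w)$ and $\kappa$. By Lemma 3.1), every set
$$\Theta_Q=\{\kappa\mid Q\in\mathcal M(\kappa)\}$$
is $2^{n^{O(1)}}$-definable, and formulas for all these sets are computable in exponential time. By Lemma 2, the opaque vectors form a computable Boolean combination of the $\Theta_Q$. Restricting to common thresholds gives ultimate periodicity.

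By Lemma 3.2), if an opaque vector or common threshold exists, then one with exponentially many bits exists. Guess it, evaluate the formulas to obtain $\mathcal M(\kappa)$, and check that no product is revealing. This takes exponential time. ∎

### B. Gauge Strings and Realizable Leak Sets

Suppose that the architecture is not dominated; transitivity is not needed for the construction. Let $\Gamma\subseteq\Sigma$ be a smallest set contained in no $E_i$, and put $r=|\Gamma|\ge2$. Choose distinct $g,z\in\Gamma$. Let $h$ list the events of $\Gamma\setminus\{g\}$ once each, starting with $z$. We also use an event $y$:

- if $r\ge3$, take $y\in\Gamma\setminus\{g,z\}$;
- if $r=2$, take $y\notin\Gamma$ dependent on both $g$ and $z$, when such an event exists.

In a transitive architecture that is neither dominated nor unary, $y$ always exists. Indeed, for $r=2$ the events $g,z$ lie in one class, and $y$ can be taken from another.

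**Definition 3.** Put $u_0=gh$ and $u_1=y^{r-1}$. For $0\le e<r-1$ and $t=t_1\cdots t_\ell\in\{0,1\}^*$, the *gauge string* $W(e,t)$ and its *value* are
$$W(e,t)=g\,y^e\,u_{t_1}\cdots u_{t_\ell}\,h\,g,\qquad k(e,\ell)=r+e+(r-1)\ell .$$
If $y$ does not exist, only $t\in0^*$ is allowed.

Every integer $k\ge r$ equals $k(e,\ell)$ for exactly one pair $(e,\ell)$. The strings $u_0$, $u_1$, and $hg$ begin with different events, and $e$ is the length modulo $r-1$ of the run of $y$'s after the first $g$. Hence $W(e,t)$ determines $(e,t)$, and the gauge strings form a prefix-free regular language.

**Lemma 4.** Let $W=W(e,t)$ and $k\ge r$.

1. $W$ is complete at $k$ if and only if $k=k(e,|t|)$. In that case it is a single block.
2. For $k=k(e,|t|)$, the only prefix of a gauge string that is a $k$-block equivalent to $W$ is $W$ itself.

*Proof.* By the choice of $\Gamma$ and $y$, some site observes all the events used except $g$, and some site observes all of them except $z$.

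1) Write $W=w'g$, and let $t$ contain $\nu$ zeros. Then $|W|=k(e,|t|)+\nu+1$. Each event of $\Gamma$ occurs at least $\nu+1$ times in $w'$, and $z$ occurs exactly $\nu+1$ times. Every site misses an event of $\Gamma$, so $\|w'\|_i<k(e,|t|)$ for all $i$. The site that misses only $z$ records exactly $k(e,|t|)$ events of $W$. Thus $W$ is a block at this threshold, and hence at no other.

It remains to exclude that $W$ consists of several $k$-blocks. The last one would be a proper suffix $vg$ of length at least $k\ge r$. Then $v$ contains the final $h$ and omits the initial $g$. Each $g$ in $v$ is followed by its own copy of $h$, different from the final one. Therefore
$$|v|_\gamma\ge|v|_g+1\qquad\text{for all }\gamma\in\Gamma\setminus\{g\}.$$
Let $i$ be a site filled by the last $g$. It observes $g$, so it misses some $\gamma\in\Gamma\setminus\{g\}$. Let $j$ be a site that misses only $g$ among the events used. Then
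$$k=\|vg\|_i\le|v|+1-|v|_\gamma\le|v|-|v|_g=\|v\|_j<k,$$
a contradiction.

2) Such a prefix $v$ ends with $g$ by Lemma 1. It also has $|v|>1$ and $|v|_g-|v|_z=1$. For a prefix ending at the $g$ of a factor $u_0$, this difference is 2. Hence $v$ is a whole gauge string.

If $r\ge3$, no two events are independent, so $v=W$. If $r=2$, the site missing only $z$ records $t$, with 0 written as $g$ and 1 as $y$, between two copies of $g$. Again $v=W$. ∎

**Theorem 2.** The following hold.

1. In a dominated architecture, the leak sets are exactly the ultimately periodic sets closed under taking divisors.
2. In a transitive architecture that is not dominated, every ultimately periodic set containing $1,\dots,r-1$ is a leak set. If $r=2$, these sets and $\emptyset$ are all the leak sets.

*Proof.* The necessary conditions follow from Theorem 1 and Lemma 2. A system without secret states realizes $\emptyset$. Let $S$ be a set of the stated kind.

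1) Take distinct $a,b\in\Sigma$ and $K=\{a^{j-1}b\mid j\in S\}$. A complete string is determined by its DO-projection. Thus $G(K,\emptyset)$ leaks at $k$ exactly when $k$ divides a member of $S$, that is, when $k\in S$.

2) The language $K=\{W(e,0^\ell)\mid k(e,\ell)\in S\}$ is regular. By Lemma 4, $G(K,\emptyset)$ leaks at $k\ge r$ exactly when $k\in S$. Now add $z,z^2,\dots,z^{r-1}$ to $L_s$. For $k\ge r$, these strings cause no synchronization. For $k<r$, the block $z^k$ is unmatched, because every nonempty string of $L_{ns}$ begins with $g$. ∎

**Example 2.** For the architecture $(\{a\},\{b\})$, the gauge string of value $k$ is $a(ab)^{k-2}ba$. The string $aababba$ is one block at $k=4$. At $k=3$ it is cut as $aaba\,|\,bba$, and at $k=2$ as $aa\,|\,bab\,|\,ba$. In both cases the last part is never transmitted. With $K=a(abab)^*ba$, the system $G(K,\emptyset)$ is opaque exactly at the odd thresholds $k\ge3$. Thus enlarging the buffers can destroy opacity infinitely often. ∎

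### C. Complexity Analysis

We use two known results for NFAs over $\{0,1\}$. Universality is PSPACE-complete even when all states are final [16]. Deciding whether there is an $\ell\ge0$ such that all strings of length $\ell$ are accepted is NEXPTIME-complete, and the least such $\ell$ can be doubly exponential in the number of states [17].

**Theorem 3.** Threshold selection is PSPACE-complete for dominated and for unary architectures. It is NEXPTIME-complete for every other transitive architecture.

*Proof.* *Upper bound for dominated architectures.* Consider the graph on the $N=2^{n^2}$ relations, with edges $Q\to QR(\sigma)$ and start vertex $R(\epsilon)$. By Lemma 2.3), $G$ leaks at $k$ exactly when some walk from the start to a revealing vertex has length divisible by $k$. If the start is revealing, $G$ leaks at every $k$.

Otherwise, we claim that $G$ leaks at every $k$ exactly when there are a vertex $Q$ and $1\le p\le N$ such that:

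- $Q$ lies on a closed walk of length $p$;
- some walk from the start through $Q$ to a revealing vertex has length divisible by $p$.

Given these, repeating the closed walk produces all large multiples of $p$, and hence a multiple of each $k$. Conversely, take a walk witnessing the leak at $k=N!$. Its length is positive, so it repeats a vertex within its first $N$ steps. The length of the resulting closed walk divides $N!$. The claimed condition can be checked in nondeterministic polynomial space.

*Upper bound for unary architectures.* Here $R[w]$ depends only on $\Psi(w)$. As in the proof of Theorem 1, all the sets
$$\{(\Psi(w),k)\mid w\sigma\text{ is a }k\text{-block},\ R[w]=Q\}$$
are $B$-definable for a single $B=n^{O(1)}$. Apply Lemma 3.2) with $d=|\Sigma|+1$, and put $p=B!\,C!$.

If a point of one of these sets has $k>(d+1)C\cdot B!+dCp$, then some period $B!\rho$ with last coordinate $\rho_d\ge1$ is used at least $C!$ times. Adding or removing $C!/\rho_d$ copies of it changes $k$ by $p$. Hence $\mathcal M(k)=\mathcal M(k+p)$ beyond this bound. The least opaque threshold, if there is one, thus has polynomially many bits.

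For each such $k$, a revealing product can be sought in polynomial space. Guess the blocks one at a time as pairs $(\Psi(w),\sigma)$, evaluate the formulas for $R[w]$, and store only the running product.

*PSPACE-hardness.* Let $L\subseteq\{0,1\}^*$ be accepted by an NFA with all states final, and take distinct $a,b\in\Sigma$. A three-state transducer $\pi$ reads strings over $\{a,b\}$. Whenever a maximal run of $b$'s is followed by $a$, it outputs 0 if the run has length one, and 1 otherwise. Put $L_s=\{a,b\}^*$ and $L_{ns}=\pi^{-1}(L)$, which is prefix-closed. If $L$ is universal, the system is opaque at every threshold.

Otherwise, take $t\notin L$ and any $k$. Replace each 0 of $t$ by $ba^k$ and each 1 by $b^{2k}a^k$. In a unary architecture, the result is complete. A complete string with the same DO-projection can differ only by replacing factors $ba^k$ with $a^iba^{k-i}$, $i<k$, so $\pi$ still maps it to $t$. In a dominated architecture, append $a$'s until the string is complete; its DO-projection then determines it. In both cases the string is unmatched.

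*Other transitive architectures.* The upper bound is in Theorem 1. Given an NFA $\mathcal A$ over $\{0,1\}$, let $K$ consist of all gauge strings, and let
$$D=\{W(e,t)\mid 0\le e<r-1,\ t\in L(\mathcal A)\}.$$
Construct $G(K,D)$, which takes polynomial time, and add $z,\dots,z^{r-1}$ to $L_s$. As before, the system leaks at every $k<r$. By Lemma 4, it is opaque at $k(e,\ell)$ exactly when $\mathcal A$ accepts all strings of length $\ell$. ∎

**Remark 1.** The last reduction and [17] show that, in these architectures, the least opaque threshold can be $2^{2^{n^{\Omega(1)}}}$. The doubly exponential bound in the proof of Theorem 1 is therefore necessary.

## IV. Opaque Thresholds Under Non-Transitive Architectures

In this section the architecture is non-transitive. Fix distinct dependent events $a,c$ and an event $b$ independent of both. Two strings over $\{a,b,c\}$ are equivalent exactly when they have the same projection onto $\{a,c\}$ and the same number of $b$'s.

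### A. Realization of Prescribed Leak Sets

A *counter automaton* is an NFA without $\epsilon$-transitions whose transitions have weights in $\{-1,0,1\}$. A path is *successful* if it leads from an initial to a final state. A string is *accepted* if it labels a successful path of total weight zero.

These automata accept all regular languages and are closed under union. They can guess two sets of positions, subject to a regular condition, and test that their sizes are equal. They can also test that the sizes differ, by guessing the larger set and leaving out at least one of its positions.

Call a set $S$ of positive integers *admissible* if it is accepted by a nondeterministic one-tape Turing machine that reads $k$ in binary and accepts each $k\in S$ in $o(\sqrt k)$ steps. Every NP set is admissible. The next lemma uses the classical method of recognizing invalid computations, with an extra track that lets a string measure its own length.

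**Lemma 5.** For admissible $S$, there are $k_0\ge2$, a prefix-free regular language $Z\subseteq a\{a,c\}^*$ of strings of length at least $k_0$, and a counter automaton $\mathcal B$ such that:

1. every successful path of $\mathcal B$ has its label in $Z$ and ends with a transition of weight zero;
2. for $k\ge k_0$, we have $k\in S$ if and only if $\mathcal B$ rejects some string of $Z$ of length $k$.

The construction is effective for machines given with a polynomial time bound.

*Proof.* We first use a larger alphabet. Write a configuration of a machine $T$ as a string of cells, where the scanned cell also holds the state and the transition to be taken. Each cell of the next configuration is then determined by three adjacent cells.

A two-track string of length $\nu$ is a *certificate* for $T$ if the following hold.

- The first track marks positions $1=p_1<\dots<p_\ell=\nu$ with $p_{j+1}\in\{2p_j,2p_j+1\}$.
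- The second track is $\#C_0\#\cdots\#C_t\#$ followed by padding, where the $C_j$ have equal length and form an accepting computation.
- The input in $C_0$ has $\ell$ digits, and its $j$th digit is $p_j\bmod2$.

By the first and third conditions, the input is the binary expansion of $\nu$. Hence a certificate of length $\nu$ exists only if $T$ accepts $\nu$. A computation with $t=o(\sqrt\nu)$ steps occupies $O((t+\log\nu)^2)=o(\nu)$ positions. For a machine with this time bound, certificates therefore exist for all sufficiently large accepted $\nu$.

A string fails to be a certificate exactly when it violates the format, which is a regular condition, or has one of these defects:

- consecutive marks $p<p'$ satisfy $p\ne p'-p-(p'\bmod2)$;
- consecutive configurations have different lengths;
- cells at the same offset in consecutive configurations violate the local rule;
- the numbers of input digits and marks differ;
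- a digit differs from the parity of the position of the mark with the same rank.

Each defect requires one comparison of sizes. Thus a counter automaton accepts exactly the non-certificates.

To pass to $\{a,c\}$, let $q$ be a power of two. For $0\le e<q$, let $T_e$ accept $\nu$ exactly when $q\nu+e+2\in S$. It appends $\log_2q$ digits to its input, adds 2, and runs the machine for $S$. Its certificate alphabet $\Delta_e$ has $O(\log q)$ letters, with a constant depending on that machine. For large $q$, there are therefore injective codes $\phi_e:\Delta_e\to a\{a,c\}^{q-1}$.

Choose $\nu_0\ge1$ such that every $T_e$ has certificates for all accepted $\nu\ge\nu_0$. Put $k_0=q\nu_0+2$ and
$$Z=\{\phi_e(u)\,c\,a^e\,c\mid 0\le e<q,\ u\in\Delta_e^*,\ |u|\ge\nu_0\}.$$
This language is prefix-free: read groups of $q$ events until a group would start with $c$, and then stop at the next $c$. The automaton $\mathcal B$ guesses $e$, checks membership in $Z$, and runs the automaton for non-certificates on $u$. It uses weight zero on the suffix $ca^ec$. Both assertions follow. A polynomial time bound makes $\nu_0$ computable. ∎

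**Theorem 4.** In a non-transitive architecture, $\{1\}\cup S$ is a leak set for every admissible $S$. The system can be computed from a machine for $S$ given with a polynomial time bound.

*Proof.* For $\xi=\xi_1\cdots\xi_k\in\{a,c\}^k$ with $k\ge2$, define
$$V(\xi)=\xi_1(\xi_2b)\cdots(\xi_{k-1}b)\,b\,\xi_k .$$
For a string $w$ over $\{a,b,c\}$, we have $\max_i\|w\|_i=\max(|w|_a+|w|_c,\ |w|_b)$. Replacing $c$ by $a$ therefore does not move synchronizations under a common threshold. This replacement turns $V(\xi)$ into the gauge string $a(ab)^{k-2}ba$ for $\Gamma=\{a,b\}$. Hence the strings $V(\xi)$ form a prefix-free set. By Lemma 4, the only threshold greater than one at which $V(\xi)$ is complete is $|\xi|$, where it is one block.

Take $k_0$, $Z$, and $\mathcal B$ from Lemma 5, and put
$$K=\{V(\xi)\mid\xi\in Z\}\cup\{V(c^k)\mid k\in S,\ 2\le k<k_0\}.$$
For each successful path of $\mathcal B$, with label $\xi_1\cdots\xi_k$ and weights $d_1,\dots,d_k$, let $D$ contain
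$$\xi_1b^{1+d_1}\cdots\xi_{k-1}b^{1+d_{k-1}}\xi_k .$$
No condition is placed on the total weight, so $D$ is regular.

We claim that, in $G(K,D)$, a string $V(\xi)\in K$ is matched at $k=|\xi|$ exactly when $\mathcal B$ accepts $\xi$. By Lemma 1, the matching blocks are the strings over $\{a,b,c\}$ that end with $\xi_k$, project to $\xi$, and contain $k-1$ copies of $b$. An accepting path supplies such a string in $D$.

Conversely, let $v\in L_{ns}$ be such a string. Lemma 4.2), applied after replacing $c$ by $a$, shows that $v\notin\overline K\setminus K$. Thus $v\in\overline D$, and $\xi$ is a prefix of the label of a successful path. That label lies in $Z$ and begins with $a$. Hence $\xi\ne c^k$, so $\xi\in Z$, and prefix-freeness shows that $\xi$ is the entire label. Since $v$ ends with $\xi_k$, it is the entire string of $D$ for this path. Counting $b$'s and using $d_k=0$ gives total weight zero, as claimed.

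Thus $G(K,D)$ leaks at $k\ge2$ exactly when $k\in S$. Finally, add the string $b$ to $L_s$. It is unmatched at $k=1$ and causes no synchronization at $k\ge2$. ∎

**Example 3.** Let $S$ be the set of composite numbers. For the architecture $(\{a,c\},\{b\})$, we obtain a finite system that is opaque at $k$ if and only if $k$ is prime. The same is possible in the three-site architecture of [1]. ∎

A *first-order spectrum* is the set of cardinalities of the finite models of a first-order sentence. By the Jones–Selman theorem [18], the spectra are exactly the sets accepted nondeterministically in time polynomial in the value of the input.

**Corollary 1.** In a non-transitive architecture, a set $S$ containing 1 is a spectrum if and only if
$$S=\{j\ge1\mid j^d\in\Lambda(G)\}$$
for some system $G$ and integer $d\ge1$. In particular, every leak set is a spectrum.

*Proof.* Fix $G$. By Lemma 2, a leak at $k$ has a witness consisting of at most $2^{n^2}$ blocks, each of length at most $mk$. The relation $R[w]$ is computed by dynamic programming over the at most $(k+1)^m$ tuples of prefixes of the strings $P_i(w)$. Thus $\Lambda(G)$ is a spectrum, and so is $\{j\mid j^d\in\Lambda(G)\}$.

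Conversely, let a nondeterministic one-tape machine accept $S$ in time $O(j^p)$, and put $d=2p+1$. The set $\{j^d\mid j\in S\}$ is admissible: on input $k$, guess $j$, verify $j^d=k$, and run the machine. Apply Theorem 4. ∎

### B. Undecidability of Threshold Selection

**Theorem 5.** In every non-transitive architecture:

1. threshold selection and vector selection are $\Sigma^0_1$-complete;
2. opacity at every common threshold $k\ge2$ is $\Pi^0_1$-complete;
3. opacity at all sufficiently large $k$ is $\Sigma^0_2$-complete, and opacity at infinitely many $k$ is $\Pi^0_2$-complete.

*Proof.* Opacity at a given $\kappa$ is decidable by Lemma 2, which gives all the upper bounds.

For 2), apply Theorem 4 to the set of $k$ such that a given machine halts within $\lfloor\log_2k\rfloor$ steps. For 3), use the set of $k$ such that a given enumerator prints a new element at step $\lfloor\log_2k\rfloor$, and also its complement. These sets have explicit polynomial-time algorithms. Finiteness and infiniteness of an enumerated set are $\Sigma^0_2$-complete and $\Pi^0_2$-complete, respectively.

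For 1), we need to control unequal thresholds as well. Given a deterministic machine $T$ started on a blank one-way infinite tape, we construct a system that is opaque at all large common thresholds if $T$ halts, and leaks at every vector otherwise.

Let $\omega=\#C_0\#C_1\#\cdots$, where $C_j$ describes the first $j+1$ cells at time $j$, and a halted machine stays unchanged. Encode the alphabet $\Delta$ of $\omega$ by an injection $\phi:\Delta\to a\{a,c\}^{q-1}$. The language $Z=\phi(\Delta^*)c$ is prefix-free.

There is a counter automaton $\mathcal B$, with all successful paths labeled in $Z$, that accepts $\phi(u)c$ exactly when $u$ contains a halting state or is not a prefix of $\omega$. It checks for halting states and for errors in $\#C_0\#$ in its finite control. For a later error, it guesses a configuration and an offset, and determines from at most three cells the letter required at that offset after the next separator. It then uses the counter to find a different letter there. Taking the first wrong or halting letter gives an accepting path whose weights are zero after the code of that letter.

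For $\xi=\xi_1\cdots\xi_\nu\in Z$, put $s(\xi)=b\xi_1b\xi_2\cdots b\xi_\nu$. Let $L_s$ be the prefix closure of the strings $s(\xi)a^j$. Let $L_{ns}$ be the prefix closure of:

- (i) the proper prefixes of the strings $s(\xi)$;
- (ii) the strings $\xi_1\cdots\xi_{\nu-1}b^i\xi_\nu a^j$ with $\xi\in Z$;
- (iii) the strings $b^{1+d_1}\xi_1\cdots b^{1+d_\nu}\xi_\nu a^j$ given by successful paths of $\mathcal B$.

Here $i,j\ge0$ are arbitrary, and both languages are regular.

Suppose that $T$ halts. Let $H$ be the length of the encoding of $\omega$ up to and including its first halting letter, and take $k>2H$. Consider $s(\xi)a^j$.

- If $\nu\le H$, the string in (ii) with $i=\nu$ differs from it only by an equivalent prefix of length $2\nu$.
- If $\nu>H$, then $\mathcal B$ accepts $\xi$ along a path whose weights vanish after position $H$. The corresponding string in (iii) differs only by an equivalent prefix of length $2H$.

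No synchronization occurs within these prefixes, so the DO-projections agree. All other strings of $L_s$ belong to (i). The system is therefore opaque at $k$.

Suppose that $T$ does not halt, and fix any $\kappa$. Take a prefix $u$ of $\omega$ such that $\xi=\phi(u)c$ has length $\nu>1+\max_i\kappa_i$. Choose $j$ so that $w=s(\xi)a^j$ is complete. A matching string $v$ projects to $\xi a^j$ and contains $\nu$ copies of $b$.

Since $Z$ is prefix-free, $v$ does not come from (i), and in (ii) or (iii) it must come from the same $\xi$. Case (iii) would make $\mathcal B$ accept $\xi$, which it does not. In case (ii), the first block of $v$ lies within $\xi_1\cdots\xi_{\nu-1}$, because some site observes both $a$ and $c$. This block contains no $b$, whereas the first block of $w$ does. Hence $w$ is unmatched. ∎

**Remark 2.** By Lemma 2.2), opacity at *every* threshold is equivalent to opacity at $k=1$, which is ordinary centralized opacity and is decidable. Theorem 5.2) shows that leaving out this one threshold makes the question undecidable.

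## V. Conclusions

We have determined the complexity of selecting a common opaque threshold for every fixed observation architecture with at least two observable events. For transitive architectures, all opaque threshold vectors are described by one computable arithmetic formula. For non-transitive architectures, the leaking thresholds can encode arbitrary NP sets, and no algorithm decides whether an opaque threshold exists.

Several questions remain. For vector selection in transitive architectures, we have proved membership in NEXPTIME without a matching classification. Some of our constructions use systems that stop, and we have not classified leak sets under the assumption that observable events always remain possible. The dependence of diagnosability on the thresholds also deserves study.
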